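# Convergent message passing from one conservation law

Claude

*Autonomous unpublished manuscript*

## Abstract

Many convergent message passing algorithms repeat one operation: they reparameterize part of a graphical model until the beliefs there agree. Meltzer, Globerson and Weiss abstracted this operation as tree-consistency bound optimization (TCBO). Their main result says that TCBO monotonically decreases an upper bound whose minimum is the variational optimum. It converges to the global optimum in its sum-product form, and to a local optimum in its max-product form.

We give a short, self-contained proof. Every part of the result comes from one identity, evaluated at a suitable family of test distributions. The proof uses no Lagrange multipliers, no duality theorem and no convergence theorem for coordinate descent. In both forms it shows that the beliefs themselves converge, under any update schedule. We deduce the convergence of tree-reweighted message passing on monotonic chains.

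## 1 Introduction

Computing the marginals of a graphical model and finding its most probable (MAP) assignment are both intractable in general. Variational methods replace them by optimization over locally consistent distributions, and message passing is the usual way to attack the resulting problems at scale.

Several message passing algorithms improve a bound at every step [3, 6, 7, 13]. Meltzer, Globerson and Weiss [8] explained this with a single abstract algorithm, TCBO. Their proof that a step decreases the bound is short, but the rest of their result depends on outside theory. Tightness of the bound comes from Lagrange multipliers for marginals [15], under a proviso on the position of the optimum, and from linear programming duality for MAP [13]. Convergence for marginals is inferred from convexity, which requires a theorem on coordinate descent such as that of [9]. For MAP, their argument gives convergence of the value of the bound only.

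Later work supplies other routes. Hazan and Shashua [4] prove convergence for marginals using Fenchel duality. Werner [14] treats pairwise sum and max updates together, over semirings. Convergence of the MAP iterates was settled by Voráček and Werner [10], for max-sum diffusion and pairwise max-marginal averaging. They recast these methods as single-coordinate descent on a different bound, and construct an energy from exponentially weighted sorted values.

Here we show that the computation which proves monotonicity also proves everything else. Messages do not change the expected energy under consistent test distributions, and each claim corresponds to a choice of these distributions.

| Claim | Test distributions, sum form | Test distributions, max form |
|---|---|---|
| Upper bound | any feasible point | any feasible point |
| Monotonicity | the new beliefs | a greedy assignment grown from a maximizer |
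| Convergence | a limit point of the beliefs | a greedy assignment grown from an entry that increased |

Tightness of both bounds then follows from convergence.

Several ingredients are known, and we prove each one that we use. The invariance of the expected energy appears in [7, 8], and our monotonicity argument condenses that of [8]. The convergence argument for marginals adapts Csiszár's proof for iterated I-projections [2]; projections in arbitrary order were studied by Bauschke and Borwein [1]. The idea of following sorted values comes from [10] and from Hendrickx and Tsitsiklis [5]. The zero-temperature limit is standard [12].

The step we have not seen elsewhere is the last entry of the table. It turns the monotonicity proof for MAP into a convergence proof for arbitrary trees and positive counting numbers. No second bound, reduction to single coordinates or weighted energy is needed.

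## 2 Bounds for marginals and MAP

Consider finitely many variables, each with finitely many values, and a distribution $p(x)\propto e^{\theta(x)}$ with $\theta(x)=\sum_\alpha\theta_\alpha(x_\alpha)$. Each *region* $\alpha$ is a set of variables, and each $\theta_\alpha$ is real-valued. The symbol $\bigoplus$ means summation in the *sum form* and maximization in the *max form*.

### 2.1 Regions and counting numbers

The regions are the vertices of a finite graph $G$, possibly with parallel edges. Each region has a counting number $c_\alpha>0$, and each edge $\alpha\beta$ has a *separator* $s\subseteq\alpha\cap\beta$.

In the region graphs of [8], an edge joins $\alpha$ to a subregion $\beta$, and $s=\beta$. General separators also accommodate the intersection regions with counting number zero that occur in the examples of [8]. Such a region only forces the regions containing it to agree, so we represent it by edges between them.

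A family $q=(q_\alpha)$ is *consistent* on an edge $\alpha\beta$ if the two marginals on its separator agree:
$$\bigoplus_{x_{\alpha\setminus s}}q_\alpha(x_\alpha)=\bigoplus_{x_{\beta\setminus s}}q_\beta(x_\beta)\qquad\text{for all }x_s .$$
We say *sum-consistent* when summation is meant regardless of the form. The local polytope $L(G)$ consists of the families of probability distributions that are sum-consistent on every edge. The variational problem is to find $F^*=\max_{q\in L(G)}F(q)$, where
$$F(q)=\sum_\alpha\langle\theta_\alpha\rangle_{q_\alpha}+\sum_\alpha c_\alpha H(q_\alpha)$$
in the sum form. In the max form the entropies $H$ are omitted, which gives the linear programming relaxation of MAP.

For families of distributions, put
$$D(q\|b)=\sum_\alpha c_\alpha\Big\langle\ln\frac{q_\alpha}{b_\alpha}\Big\rangle_{q_\alpha},\qquad d(q,b)^2=\sum_\alpha c_\alpha\big\|\sqrt{q_\alpha}-\sqrt{b_\alpha}\big\|_2^2 .$$
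Then $d$ is a metric. Applying $\ln u\le u-1$ to $u=\sqrt{b_\alpha/q_\alpha}$ on the support of $q_\alpha$ gives
$$D(q\|b)\ \ge\ d(q,b)^2 . \tag{1}$$

### 2.2 Beliefs and reparameterizations

Parameters $\tilde\theta=(\tilde\theta_\alpha)$ define *beliefs* $b$ and a *bound* $B$:
$$Z_\alpha=\bigoplus_{x_\alpha}e^{\tilde\theta_\alpha(x_\alpha)/c_\alpha},\qquad b_\alpha=\frac{e^{\tilde\theta_\alpha/c_\alpha}}{Z_\alpha},\qquad B=\sum_\alpha c_\alpha\ln Z_\alpha .$$
In both forms $0<b_\alpha\le1$. In the max form each $b_\alpha$ attains the value 1, and $B=\sum_\alpha\max\tilde\theta_\alpha$. This normalization loses nothing, since beliefs with equal max-marginals have equal maxima.

A *message* along an edge $\alpha\beta$ subtracts a function of $x_s$ from $\tilde\theta_\alpha$ and adds it to $\tilde\theta_\beta$. A *reparameterization along* a subgraph $T$ consists of messages along edges of $T$. We also allow adding constants with total zero to the $\tilde\theta_\alpha$, which changes neither $b$ nor $B$. If $T$ is not mentioned, it is $G$. Appendix A relates this definition to the wording of [8].

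### 2.3 The conservation law

**Lemma 1 (The conservation lemma).** *Let $q$ be a family of distributions that is sum-consistent on $T$. Then the quantity*
$$\sum_\alpha\langle\tilde\theta_\alpha\rangle_{q_\alpha}=B+\sum_\alpha c_\alpha\langle\ln b_\alpha\rangle_{q_\alpha} \tag{2}$$
*is unchanged by reparameterization along $T$. Thus, if such a reparameterization turns $(b,B)$ into $(b',B')$, then*
$$B-B'=\sum_\alpha c_\alpha\Big\langle\ln\frac{b'_\alpha}{b_\alpha}\Big\rangle_{q_\alpha}. \tag{3}$$

**Proof:** Eq. 2 holds because $\tilde\theta_\alpha=c_\alpha\ln Z_\alpha+c_\alpha\ln b_\alpha$. A message has the same expectation at both ends of its edge, so it cancels from the left side. So do constants with total zero. □

**Lemma 2 (The bound lemma).** *Every reparameterization of $\theta$ satisfies $B\ge F^*$ and*
$$\min_x\theta(x)-B\ \le\ c_\alpha\ln b_\alpha\ \le\ 0 . \tag{4}$$
*For each $M$, the pairs $(b,B)$ that arise from reparameterizations of $\theta$ and have $B\le M$ form a compact set.*

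**Proof:** For $q\in L(G)$, the quantity in Eq. 2 equals $\sum_\alpha\langle\theta_\alpha\rangle_{q_\alpha}$. Hence
$$B-F(q)=\begin{cases}D(q\|b)&\text{in the sum form,}\\ -\sum_\alpha c_\alpha\langle\ln b_\alpha\rangle_{q_\alpha}&\text{in the max form,}\end{cases} \tag{5}$$
and both expressions are nonnegative.

Taking for $q$ the point masses at an assignment $x$ gives $\sum_\alpha c_\alpha\ln b_\alpha(x_\alpha)=\theta(x)-B$. No term on the left is positive, so Eq. 4 follows, as does $B\ge\max_x\theta(x)$.

Finally, by moving constants we may assume $\tilde\theta_\alpha=c_\alpha\ln b_\alpha+B/N$, where $N$ is the number of regions. The reparameterizations of this form with $B\le M$ are a closed set, which is bounded by Eq. 4. The pair $(b,B)$ is continuous on this set. □

## 3 Consistency and convergence

---

**Algorithm 1** TCBO [8]

Start from any reparameterization $\tilde\theta^0$ of $\theta$. For $t=0,1,2,\dots$:

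1. Pick a subtree $T_t$ of $G$. In the sum form any subgraph is allowed.
2. Let $\tilde\theta^{t+1}$ be a reparameterization of $\tilde\theta^t$ along $T_t$ whose beliefs are consistent on $T_t$.

---

We write $b^t$ and $B^t$ for the beliefs and bound of $\tilde\theta^t$.

**Lemma 3 (The consistency lemma).** *Suppose a reparameterization along $T$ turns $(b,B)$ into $(b',B')$, and $b'$ is consistent on $T$. In the max form, suppose also that $T$ is a tree. Then $B'\le B$. More precisely:*

- *In the sum form, $B-B'=D(b'\|b)$.*
- *In the max form, any assignment $y_\alpha$ of a region $\alpha\in T$ extends to a list of assignments $(y_\beta)_{\beta\in T}$ such that*
$$b'_\beta(y_\beta)\ge b'_\alpha(y_\alpha)\ \text{ for all }\beta\in T,\qquad B-B'=\sum_{\beta\in T}c_\beta\ln\frac{b'_\beta(y_\beta)}{b_\beta(y_\beta)} . \tag{6}$$

**Proof:** In the sum form, put $q=b'$ in Eq. 3.

In the max form, root $T$ at $\alpha$ and work outward. Once a parent $\gamma$ has its assignment, let $y_\beta$ maximize the child's belief $b'_\beta$ among the assignments that agree with $y_\gamma$ on their separator. Consistency gives $b'_\beta(y_\beta)\ge b'_\gamma(y_\gamma)$. The point masses at the $y_\beta$ are sum-consistent on $T$, and $b'=b$ outside $T$, so Eq. 3 gives Eq. 6. If we start with $b'_\alpha(y_\alpha)=1$, then every $b'_\beta(y_\beta)$ is 1, and every term of the sum is nonnegative. □

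By Lemmas 2 and 3, $B^t$ decreases to a finite limit. The decrements $\delta_t=B^t-B^{t+1}$ are therefore nonnegative and summable. The next two lemmas deduce that the beliefs converge.

**Lemma 4 (The sum-convergence lemma).** *In the sum form, $b^t$ converges.*

**Proof:** Let $q$ be a limit point of $(b^t)$, so that $D(q\|b^t)\to0$ along a subsequence. Inconsistency on an edge is an open condition. Hence there is $r>0$ such that every family within distance $2r$ of $q$ is inconsistent on all edges where $q$ is.

Suppose that $D(q\|b^t)<r^2$ and $\delta_t<r^2$. Since $\delta_t=D(b^{t+1}\|b^t)$, Eq. 1 gives $d(q,b^{t+1})<2r$. As $b^{t+1}$ is consistent on $T_t$, so is $q$. We may therefore use $q$ in Eq. 3, which reads
$$D(q\|b^{t+1})=D(q\|b^t)-\delta_t .$$
Now $\delta_t<r^2$ for all large $t$, and $D(q\|b^t)<r^2$ for infinitely many $t$. By induction, $D(q\|b^t)$ is eventually nonincreasing. It thus tends to 0, and $b^t\to q$ by Eq. 1. □

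In the max form the idea is as follows. Up to a summable error, one of the $k$ highest log-beliefs can rise only if one of the $k-1$ highest falls. Being bounded, the $k$ highest cannot in total fall much more than they rise.

**Lemma 5 (The max-convergence lemma).** *In the max form, $\sum_t\|\ln b^{t+1}-\ln b^t\|_1<\infty$. In particular, $b^t$ converges.*

**Proof:** An *entry* is a pair $(\alpha,x_\alpha)$, and its value at time $t$ is $\ln b^t_\alpha(x_\alpha)$. Values are uniformly bounded by Eq. 4. For step $t$, rank the entries by decreasing value at time $t+1$. Among ties, put first those that fell during the step. Let $\mathrm{up}^t_k$ be the sum of the increases, and $\mathrm{down}^t_k$ the sum of the decreases, among the first $k$ entries. Both are nonnegative.

Suppose $(\alpha,y_\alpha)$ is among the first $k$ entries and rises by $\Delta>0$. Extend it as in Eq. 6. Every entry $(\beta,y_\beta)$ that falls is ranked before it, and so is among the first $k-1$. Thus Eq. 6 gives $c_\alpha\Delta\le\delta_t+c_{\max}\,\mathrm{down}^t_{k-1}$. Summing over the rising entries,
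$$\mathrm{up}^t_k\ \le\ \frac{k}{c_{\min}}\big(\delta_t+c_{\max}\,\mathrm{down}^t_{k-1}\big). \tag{7}$$

Let $S^t_k$ be the sum of the $k$ largest values at time $t$. The first $k$ entries have total value $S^{t+1}_k$ after the step, and at most $S^t_k$ before it. Hence
$$\mathrm{down}^t_k\ \le\ \mathrm{up}^t_k+S^t_k-S^{t+1}_k . \tag{8}$$

If $\mathrm{down}^t_{k-1}$ is summable over $t$, then so is $\mathrm{up}^t_k$, by Eq. 7. Then so is $\mathrm{down}^t_k$, by Eq. 8, since the bounded terms $S^t_k$ telescope. As $\mathrm{down}^t_0=0$, both are summable for every $k$. Take $k$ to be the number of entries. □

We can now state and prove the main result of [8]. Call a schedule *fair* if every edge of $G$ lies in infinitely many $T_t$. Some such condition is implicit in [8], since an edge that is never used need not become consistent.

**Theorem 1.** *The following hold in both the sum form and the max form.*

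1. *Each TCBO step minimizes the bound over all reparameterizations of $\tilde\theta^t$ along $T_t$. In particular, $B^0\ge B^1\ge\dots\ge F^*$.*
2. *The pairs $(b^t,B^t)$ converge to the beliefs and bound $(b^*,B^*)$ of a reparameterization $\tilde\theta^*$ of $\theta$.*
3. *If the schedule is fair, then $b^*$ is consistent on all of $G$. In the sum form the limit is the global optimum: $B^*=F^*$, and $b^*$ is the unique maximizer of $F$ on $L(G)$. In the max form it is a local optimum: no reparameterization of $\tilde\theta^*$ along any subtree of $G$ lowers the bound.*
4. *The minimum of $B$ over all reparameterizations of $\theta$ is attained and equals $F^*$.*

**Proof:** Part 1 follows from Lemmas 2 and 3, because any two reparameterizations of $\tilde\theta^t$ along $T_t$ differ by a reparameterization along $T_t$. Part 2 follows from Lemmas 4 and 5 and the compactness in Lemma 2.

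For part 3, each edge is consistent at infinitely many times, and hence in the limit. In the sum form this means $b^*\in L(G)$. By Eq. 5, $F(q)=B^*-D(q\|b^*)$ on $L(G)$, and by Eq. 1 this is largest exactly at $q=b^*$. In the max form, apply Lemma 3 with $b'=b^*$.

For part 4 in the sum form, it suffices to exhibit one fair run. Cycle through the edges. On an edge $\alpha\beta$, let $\mu_\alpha,\mu_\beta$ be the marginals of the two beliefs on the separator, and send from $\alpha$ to $\beta$ the message
$$\frac{c_\alpha c_\beta}{c_\alpha+c_\beta}\,\ln\frac{\mu_\alpha}{\mu_\beta}.$$
Both marginals become proportional to $(\mu_\alpha^{c_\alpha}\mu_\beta^{c_\beta})^{1/(c_\alpha+c_\beta)}$, and are therefore equal.

For the max form, apply the sum form with counting numbers $\varepsilon c_\alpha$. Since $\max\tilde\theta_\alpha\le\varepsilon c_\alpha\ln\sum_{x_\alpha} e^{\tilde\theta_\alpha(x_\alpha)/(\varepsilon c_\alpha)}$, its minimizer has max-form bound at most
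$$F^*+\varepsilon\sum_\alpha c_\alpha\ln n_\alpha .$$
Here $F^*$ is the max-form optimum and $n_\alpha$ is the number of assignments of $\alpha$. Let $\varepsilon\to0$ and use Lemma 2. □

## 4 Application to existing algorithms

Suppose all separators of a subtree $T$ equal the same set $s$. Any functions of $x_s$ with total zero can be added to the regions of $T$ by messages, treating one leaf at a time.

In particular, let $\mu_\alpha$ be the marginals of the beliefs on $s$, and let $\mu$ be their geometric mean with weights proportional to $c_\alpha$. Adding $c_\alpha\ln(\mu/\mu_\alpha)$ to each $\tilde\theta_\alpha$ is then a TCBO step. Max-sum diffusion [13], Heskes' algorithm [6] and MPLP [3] are identified in [8] with updates of this kind on suitable region graphs.

The principal application in [8] is tree-reweighted (TRW) message passing [11] under the sequential schedule of [7]. We prove it in full, using Kolmogorov's observation [7] that messages on monotonic chains can be reused.

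Let $p(x)\propto\prod_i\Psi_i\prod_{ij}\Psi_{ij}$ be a positive pairwise model on nodes $1,\dots,n$. A *monotonic chain* is a path, possibly a single node, along which the node numbers increase. Take such chains $\tau$ with weights $\rho_\tau>0$. Assume $\sum_{\tau\ni i}\rho_\tau=1$ for every node, and $\rho_{ij}:=\sum_{\tau\ni ij}\rho_\tau>0$ for every edge. Given positive functions $m_{i\to j}(x_j)$, put
$$\nu_i=\Psi_i\prod_{k\in N(i)}m_{k\to i}^{\rho_{ik}},\qquad\psi_{ij}=\frac{\Psi_{ij}^{1/\rho_{ij}}}{m_{i\to j}\,m_{j\to i}} .$$

---

**Algorithm 2** Sequential TRW, in sum or max form

Alternate forward and backward passes, using the update
$$m_{i\to j}\ \propto\ \bigoplus_{x_i}\Psi_{ij}^{1/\rho_{ij}}\,\nu_i\,/\,m_{j\to i}.$$

1. Forward: visit $j=1,\dots,n$, and update $m_{i\to j}$ for all neighbours $i<j$.
2. Backward: visit $j=n,\dots,1$, and update $m_{i\to j}$ for all neighbours $i>j$.

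---

Grouping the updates of a pass by sender instead of receiver produces the same values.

Take the chains as regions, with
$$c_\tau=\rho_\tau,\qquad\tilde\theta_\tau=\rho_\tau\ln\Big(\prod_{i\in\tau}\nu_i\prod_{ij\in\tau}\psi_{ij}\Big).$$
Let $\theta_\tau$ be the value of $\tilde\theta_\tau$ when every $m_{i\to j}$ is 1, so that $p\propto\exp\sum_\tau\theta_\tau$. For each node $j$, join the chains through $j$ by a tree $T_j$ with all separators $\{j\}$. Let $G$ be the union of these trees.

The TRW variational problem is to maximize $F$ over chain distributions that agree on shared nodes and on shared edges. This is the usual formulation, since the Markov chain has the largest entropy among distributions with given marginals on the edges of a path.

**Corollary 1.** *From the second pass on, each visit of Algorithm 2 is a TCBO step, so the bound never increases. The chain beliefs and the normalized $m_{i\to j}$ converge in both forms. In the sum form, the limit solves the TRW variational problem and the bound tends to its optimal value.*

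**Proof:** Multiplying $m_{i\to j}$ by $e^{g(x_j)}$ adds $\rho_\tau(\rho_{ij}-\mathbf 1[ij\in\tau])\,g(x_j)$ to $\tilde\theta_\tau$ for each $\tau\ni j$. These terms have total zero. Hence $\tilde\theta$ always reparameterizes $\theta$, and a visit to $j$ is a reparameterization along $T_j$.

Call $k\to l$ *exact* if $\bigoplus_{x_k}\nu_k\psi_{kl}$ is constant in $x_l$. Updating $m_{k\to l}$ makes it exact, and only a visit to $k$ can undo this. Suppose $j$ has just been visited, in the second pass or later, and $k\to l$ points toward $j$ along a chain through $j$. By monotonicity, $l$ lies between $k$ and $j$, or equals $j$. So after the last visit to $k$, the schedule visited $l$ in a pass directed from $k$ to $l$. Thus $k\to l$ is exact.

Now eliminate the variables of a chain $\tau\ni j$ from its two ends toward $j$. Each elimination leaves a constant factor. The marginal of $b_\tau$ on $j$ is therefore proportional to $\nu_j$, and its marginal on an edge $ij\in\tau$ is proportional to $\nu_i\psi_{ij}\nu_j$. Neither depends on $\tau$. So the visit is a TCBO step on $T_j$, and Theorem 1 applies with a fair schedule.

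The limit $b^*$ agrees on shared edges too, because each such agreement holds infinitely often. In the sum form it maximizes $F$ over $L(G)$, and hence over the smaller TRW feasible set that contains it.

Finally, $\nu_j$ changes only at visits to $j$, and $\psi_{ij}$ only at visits to $i$ or $j$. By the two marginal formulas, first the $\nu_j$ and then the $\psi_{ij}$ converge, up to scale, to positive limits. So does the product $m_{i\to j}(x_j)\,m_{j\to i}(x_i)$, and hence each of its factors. □

## 5 Discussion

Apart from Lemma 1, the proof of Theorem 1 uses only elementary inequalities and compactness in finite dimensions. The tree structure enters once, in the greedy construction of Lemma 3. The schedule plays no part in the convergence of the beliefs. Fairness serves only to identify the limit, so the gaps between uses of an edge may be unbounded.

As noted in [8], the limit in the max form need not be a global minimum of the bound. The proof also gives no useful rate: the bound on the total movement that follows from Eqs. 7 and 8 grows very quickly with the number of entries. It would be interesting to know for which region graphs a polynomial bound holds.

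## Appendix A  Two descriptions of a reparameterization

In [8], a reparameterization on $T$ is described as a change $(g_\alpha)_{\alpha\in T}$ of the parameters with $\sum_\alpha g_\alpha(x_\alpha)=0$ for all $x$. The argument there then treats $\sum_\alpha\langle g_\alpha\rangle_{q_\alpha}$ as zero for every sum-consistent $q$, as it is for messages.

The two descriptions agree under the following condition: for every nonempty set $S$ of variables, the regions of $T$ containing $S$ are connected by edges of $T$ whose separators contain $S$. This holds for junction trees. It also holds for region graphs that are closed under nonempty intersection and have an edge for each inclusion.

Messages clearly preserve $\sum_\alpha\tilde\theta_\alpha(x_\alpha)$. For the converse, fix a reference value for each variable. Consider the products $\prod_{i\in S}\mathbf 1[x_i=a_i]$ in which no $a_i$ is the reference value. They form a basis of the functions of $x$, and those with $S\subseteq\alpha$ span the functions of $x_\alpha$. If $\sum_\alpha g_\alpha=0$, the coefficients of each basis function have total zero. For $S\neq\emptyset$, these terms can be produced by messages along a spanning tree of the regions containing $S$, using edges whose separators contain $S$. For $S=\emptyset$ they are constants with total zero.

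Without some such condition, monotonicity fails under the pointwise description. Take variables $x_i=\pm1$, counting numbers 1, $\theta=0$, and the subtree
$$\{1,2\}-\{2\}-\{2,3\}-\{3\}-\{1,3\}$$
of the region graph of a triangle. Add $x_1$ to the first region and $-x_1$ to the last. The total energy is unchanged, and the beliefs are consistent on the subtree in both forms. Yet the bound rises, by $2\ln\cosh1$ in the sum form and by 2 in the max form. With reparameterizations defined by messages, Theorem 1 holds for every region graph and every subtree.

## References

[1] H. H. Bauschke and J. M. Borwein. Legendre functions and the method of random Bregman projections. *Journal of Convex Analysis*, 4:27–67, 1997.

[2] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3:146–158, 1975.

[3] A. Globerson and T. Jaakkola. Fixing max-product: convergent message passing algorithms for MAP LP-relaxations. In *NIPS*, 2007.

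[4] T. Hazan and A. Shashua. Norm-product belief propagation: primal-dual message-passing for approximate inference. *IEEE Transactions on Information Theory*, 56, 2010. arXiv:0903.3127.

[5] J. M. Hendrickx and J. N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Transactions on Automatic Control*, 58, 2013. arXiv:1102.2361.

[6] T. Heskes. Convexity arguments for efficient minimization of the Bethe and Kikuchi free energies. *Journal of Artificial Intelligence Research*, 26, 2006.

[7] V. Kolmogorov. Convergent tree-reweighted message passing for energy minimization. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 28, 2006.

[8] T. Meltzer, A. Globerson and Y. Weiss. Convergent message passing algorithms – a unifying view. In *UAI*, 2009. arXiv:1205.2625.

[9] P. Tseng. Convergence of a block coordinate descent method for nondifferentiable minimization. *Journal of Optimization Theory and Applications*, 109, 2001.

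[10] V. Voráček and T. Werner. Convergence of some convex message passing algorithms to a fixed point. In *ICML*, 2024. arXiv:2403.07004.

[11] M. J. Wainwright, T. Jaakkola and A. S. Willsky. A new class of upper bounds on the log partition function. *IEEE Transactions on Information Theory*, 51, 2005.

[12] Y. Weiss, C. Yanover and T. Meltzer. MAP estimation, linear programming and belief propagation with convex free energies. In *UAI*, 2007. arXiv:1206.5286.

[13] T. Werner. A linear programming approach to max-sum problem: a review. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 29, 2007.

[14] T. Werner. Marginal consistency: upper-bounding partition functions over commutative semirings. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 37, 2015.

[15] J. S. Yedidia, W. T. Freeman and Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Transactions on Information Theory*, 51, 2005.
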